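\documentclass{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\def\bbZ{\mathbb Z}
\def\bbR{\mathbb R}
\def\bbC{\mathbb C}
\def\Wd{\mathcal W^d}
\def\Md{\mathcal M_d}
\def\calN{\mathcal N}
\def\calK{\mathcal K}
\def\calT{\mathcal T}

\begin{document}

\title[Phaseless Sampling at Density $7/2$]{Stable Phaseless Sampling of Compactly Supported Complex Cubic Splines Has Critical Density $7/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ range over the complex span of $d\ge4$ consecutive cubic B-splines with simple knots. A linear reconstruction of $|f|^2$ takes $4d-6$ samples. We prove that the least number of samples for a Lipschitz stable reconstruction is $\lceil 7d/2\rceil-5$ if $d$ is odd or the knots are equally spaced, and exceeds this by at most one otherwise. On the sequences we construct, a semidefinite program recovers every $|f|^2$. Consequently, stable phaseless sampling of compactly supported complex cubic splines, with constants depending on the support, has critical density $7/2$. For $\bbR^r$-valued splines of degree $2r-1$ with integer knots, $r\ge2$, we show that the corresponding density is at least $2r-1/2$ and strictly less than $2r$.
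\end{abstract}

\maketitle

\section{Introduction and Main Results}

This paper asks how many phaseless samples are needed to recover the modulus of a complex spline in a stable way. The question lies between sampling in spline spaces and the minimal measurement problem of phase retrieval.

The latter goes back to Balan, Casazza and Edidin \cite{BCE}. For complex signals the usual answer is four measurements per coefficient. In $\bbC^d$, $4d-4$ generic vectors do phase retrieval \cite{CEHV}. Vinzant \cite{Vin} saved one vector for $d=4$, but no more than $O(\log d)$ can be saved \cite{HMW}. Real measurement vectors determine a signal at best up to a phase and conjugation, and Evans and Lai \cite{EL} showed that $4d-6$ generic ones do so.

Phaseless sampling of real functions in shift-invariant spaces was studied in \cite{CCSW}, and Sun \cite{Sun1,Sun2} characterized the sampling sequences for real splines. Complex splines may share a modulus for nontrivial reasons \cite{Sun2,CCS}. Sun therefore proposed to recover $|f|^2$, and he characterized the sequences from which this can be done \emph{linearly} \cite[Theorem 3.1]{Sun2}. In degree $m$, with simple knots, they have at least $m+1$ points per knot interval on average. For cubic splines this is again four. Later, Chen and Wang \cite{CW} recovered complex cubic splines with nondegenerate coefficients, up to a phase and conjugation, from ten samples of $|f|$ and $|f'|$ per interval. Li and Sun \cite{LS} recovered a fixed causal signal almost surely from three random samples per interval, for a class of complex generators.

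For cubic splines, then, the linear rate and the usual count of parameters agree. We show that for signals of finite duration the true rate is smaller, and we find it exactly.

Let $\{t_j:\,j\in\bbZ\}$ be strictly increasing and unbounded in both directions, and put $I_j=(t_{j-1},t_j)$. Let $B_a$ be the cubic B-spline with knots $t_{a-1},\dots,t_{a+3}$, normalized so that $\sum_aB_a=1$. Define
\[
 \Wd=\Big\{\sum_{a=1}^d c_aB_a:\,c_a\in\bbC\Big\}.
\]
These are the complex cubic splines supported in $[t_0,t_{d+3}]$. The smallest case shows where a saving can come from.

\begin{Example}\upshape
For $f,g\in\mathcal W^4$ we have $|f|^2-|g|^2=\sum X_{ab}B_aB_b$, where $X$ is a difference of two real positive semidefinite $4\times4$ matrices of rank at most two. Hence $\det X\ge0$. If $|f|=|g|$ at nine points which impose independent conditions, then $X$ lies on a fixed line. If that line is spanned by a matrix of negative determinant, then $X=0$. So nine points may suffice, although no linear formula exists for them.
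\end{Example}

\begin{Definition}
Let $H$ be a set of functions. We call $E\subset\bbR$ a \emph{stable phaseless sampling sequence} for $H$ if there is a constant $C$ such that
\begin{equation}\label{eq:stable}
 \sup_{x\in\bbR}\big||f(x)|^2-|g(x)|^2\big|
 \le C\sup_{x\in E}\big||f(x)|^2-|g(x)|^2\big|,\qquad f,g\in H.
\end{equation}
We call $E$ \emph{locally stable} for a spline space if, for every bounded interval, it is a stable phaseless sampling sequence for the splines supported there. The \emph{lower density} of $E$ is
\[
 D^-(E)=\liminf_{n\to\infty}\ \inf_{i\in\bbZ}\frac{\#(E\cap(t_i,t_{i+n}))}{n}.
\]
A function is \emph{causal} if it vanishes on some half-line $(-\infty,x_0)$.
\end{Definition}

A linear reconstruction formula on $\Wd$ implies (\ref{eq:stable}). It needs $4d-6$ points, since this is the dimension of the span of the functions $|f|^2$ (see Lemma~\ref{Lem:inj}). Our main result is the following.

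\begin{Theorem}\label{thm:main}
Let $d\ge4$, and let $N(d)$ be the least cardinality of a stable phaseless sampling sequence for $\Wd$. For arbitrary simple knots,
\[
 \Big\lceil\frac{7d}2\Big\rceil-5\le N(d)\le\Big\lfloor\frac{7d}2\Big\rfloor-4.
\]
If $d$ is odd, or if the knots are equally spaced, then $N(d)=\lceil7d/2\rceil-5$.
\end{Theorem}

The reconstruction cannot be linear when fewer than $4d-6$ points are used. It can still be carried out by a convex program of PhaseLift type \cite{CSV}. For a real symmetric $d\times d$ matrix $Z$, write $h_Z=\sum_{a,b}Z_{ab}B_aB_b$.

\begin{Theorem}\label{thm:sdp}
Let $E$ be one of the sequences constructed for the upper bounds in Theorem~\ref{thm:main}. There are real numbers $\psi_j$, finitely many of them nonzero, and a constant $C$ with the following property. Suppose that $f\in\Wd$, $\varepsilon\ge0$ and $\big|y_x-|f(x)|^2\big|\le\varepsilon$ for $x\in E$. Then the program
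\begin{equation}\label{eq:sdp}
 \text{minimize }\sum_j\psi_jh_Z(t_j)\quad
 \text{subject to }Z\succeq0,\ \ |h_Z(x)-y_x|\le\varepsilon\ \ (x\in E)
\end{equation}
has a minimizer, and every minimizer satisfies $\sup_{\bbR}\big|h_Z-|f|^2\big|\le C\varepsilon$.
\end{Theorem}

A single sequence can serve all supports at once.

\begin{Theorem}\label{thm:line}
Consider complex cubic splines with arbitrary simple knots.
\begin{enumerate}
\item Every locally stable sequence satisfies $D^-(E)\ge7/2$.
\item There is a locally stable sequence $E$ with exactly seven points in every interval $(t_i,t_{i+2})$. If two bounded causal splines have the same modulus on $E$, they have the same modulus on $\bbR$. For integer knots, $E$ can be taken $2$-periodic.
\end{enumerate}
\end{Theorem}

The modulus determines almost every $f\in\Wd$ up to a phase and conjugation (Remark~\ref{rem:phase}), so the same is true of our samples.

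A saving also occurs in higher degree. For $\bbR^r$-valued splines, with $|\cdot|$ the Euclidean norm, a pair of signals has $2r$ real parameters per knot. This equals the linear rate when the degree is $2r-1$. Complex cubic splines are the case $r=2$.

\begin{Theorem}\label{thm:vector}
Let $r\ge2$ and consider $\bbR^r$-valued splines of degree $2r-1$ with integer knots. Every locally stable sequence satisfies $D^-(E)\ge2r-1/2$. There is a periodic locally stable sequence of density less than $2r$, and it determines the modulus within the class of all causal splines.
\end{Theorem}

We point out the limits of these results. The lower bounds use (\ref{eq:stable}), and we do not decide whether fewer points can give uniqueness without stability. The constants may depend on the support. For $r\ge3$ we do not find the exact density. Finally, some condition on the signals is needed: for restrictions of arbitrary cubic splines to an interval, the linear rate cannot be improved (Remark~\ref{rem:free}).

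Section 2 proves the lower bounds by means of the Borsuk--Ulam theorem. Section 3 constructs the sequences for cubic splines and treats the reconstruction. Section 4 completes the proof of Theorem~\ref{thm:vector}. Two of our tools are well known: the lifting of phaseless data to matrices \cite{BCMN,CSV,EL}, and the certification of uniqueness by the signs of the eigenvalues of matrices in a null space \cite{CDJ}.

\section{Necessary Conditions for Stable Phaseless Sampling}

In this section $r\ge2$ and $m=2r-1$. Here $B_a$ denotes the B-spline of degree $m$ with knots $t_{a-1},\dots,t_{a+m}$, and $\Wd$ consists of the sums $\sum_{a=1}^dc_aB_a$ with $c_a\in\bbR^r$. We identify $\bbC$ with $\bbR^2$. The B-splines which do not vanish on $I_j$ are $B_{j-m},\dots,B_j$. On $I_j$ they form a basis for the space $\Pi_m$ of polynomials of degree at most $m$ \cite[Chapter 4]{Sch}.

A \emph{band matrix} is a real symmetric matrix $X=(X_{ab})_{a,b\in\bbZ}$ with $X_{ab}=0$ for $|a-b|>m$. Its \emph{$b$-th column} will mean the entries $X_{ab}$ with $b-m\le a\le b$. We call $X$ \emph{causal} if its columns vanish for all sufficiently negative $b$. Its \emph{$j$-th block} is
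\[
 X^{[j]}=(X_{ab})_{j-m\le a,b\le j}.
\]
Put $h_X=\sum_{a,b}X_{ab}B_aB_b$. On $I_j$ this function depends only on $X^{[j]}$. Let $\Md$ be the space of band matrices supported in $\{1,\dots,d\}^2$. For $d>m$,
\[
 \dim\Md=(m+1)d-m(m+1)/2.
\]

For $f=\sum c_aB_a$, let $\Gamma(f)$ be the band matrix with entries $c_a\cdot c_b$ for $|a-b|\le m$. Then $|f|^2=h_{\Gamma(f)}$. The blocks of $\Gamma(f)$ are positive semidefinite of rank at most $r$, and the matrices $\Gamma(f)$, $f\in\Wd$, span $\Md$.

\begin{Lemma}\label{Lem:inj}
Let $X\ne0$ be a causal band matrix whose first nonzero column is the $b$-th. Then $h_X$ does not vanish identically on $I_b$.
\end{Lemma}

\begin{proof}
On $I_b$ we have $h_X=B_b\big(X_{bb}B_b+2\sum_{a=b-m}^{b-1}X_{ab}B_a\big)$. Both factors are nonzero polynomials.
\end{proof}

\begin{Remark}\label{rem:phase}\upshape
If $f$ and $g$ are causal and $|f|=|g|$, the lemma gives $\Gamma(f)=\Gamma(g)$. For complex cubic splines it follows that, on each knot interval, $g=\zeta f$ or $g=\zeta\overline f$ with $|\zeta|=1$. Suppose that $f,g\in\Wd$ and that $c_a,c_{a+1},c_{a+2}$ span $\bbC$ over $\bbR$ for $2\le a\le d-3$. Then the isometries of $\bbC$ which occur on $I_4,\dots,I_d$ coincide, so $f$ is determined up to a phase and conjugation. This propagation argument is the one used in \cite{CW}.
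\end{Remark}

Call a band matrix \emph{admissible} if each of its blocks has at most $r$ positive and at most $r$ negative eigenvalues. Every difference $\Gamma(f)-\Gamma(g)$ is admissible.

\begin{Lemma}\label{Lem:compact}
Suppose that $X=0$ is the only admissible $X\in\Md$ with $h_X|_E=0$. Then $E$ is a stable phaseless sampling sequence for $\Wd$.
\end{Lemma}

\begin{proof}
The admissible matrices form a closed cone in $\Md$. The seminorm $\sup_E|h_X|$ has a positive minimum on the unit vectors of this cone.
\end{proof}

The next lemma is a partial converse to the admissibility of differences.

\begin{Lemma}\label{Lem:glue}
Suppose that $X^{[j]}$ has signature $(r,r)$ for $j_0\le j\le j_1$. Then there are splines $f,g$, with coefficients indexed by $j_0-m,\dots,j_1$, such that $X$ and $\Gamma(f)-\Gamma(g)$ have the same $j$-th block for all these $j$.
\end{Lemma}

\begin{proof}
Equip $\bbR^r\times\bbR^r$ with the quadratic form $|c|^2-|c'|^2$. Each of the blocks is the Gram matrix of a basis of this space. The bases for two consecutive blocks each contain $m$ vectors which belong to the common indices. These two families are linearly independent and have the same Gram matrix. By Witt's theorem, an injective isometry defined on a subspace of a nondegenerate quadratic space extends to the whole space \cite[Chapter IV, Theorem 3]{Serre}. So we may move the bases, one after another, until the common vectors agree. This gives vectors $(c_a,c_a')$, and we take $f=\sum c_aB_a$ and $g=\sum c_a'B_a$.
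\end{proof}

We can now prove the lower bound. The idea is that one odd equation makes two consecutive blocks admissible.

\begin{Theorem}\label{thm:lower}
Let $d>m$. Every stable phaseless sampling sequence $E$ for $\Wd$ satisfies
\[
 \#E\ge(m+1)d-\frac{m(m+1)}2-\Big\lceil\frac{d-m}2\Big\rceil.
\]
\end{Theorem}

\begin{proof}
Put $\kappa=\lceil(d-m)/2\rceil$. For $X\in\Md$ and $1\le k\le\kappa$, let $G_k(X)$ be the $m\times m$ principal submatrix with indices $2k,\dots,2k+m-1$. It is contained in both $X^{[2k+m-1]}$ and $X^{[2k+m]}$. So each of the blocks $X^{[j]}$, $m+1\le j\le d$, contains some $G_k(X)$.

First we show that the cone
\[
 \Sigma=\bigcup_{j=m+1}^d\big\{X\in\Md:\,\det G_1(X)=\dots=\det G_\kappa(X)=\det X^{[j]}=0\big\}
\]
has codimension at least $\kappa+1$. Give the variable $X_{ab}$ the weight $(a-b)^2$, and take a monomial order which refines this weight. Among the permutations $\pi$ of an interval $\{a,\dots,b\}$, only the reversal maximizes $\sum_i(i-\pi(i))^2$. Hence the leading monomial of the principal minor on this interval involves only entries whose indices have sum $a+b$. This sum is the even number $4k+m-1$ for $G_k$, and the odd number $2j-m$ for $X^{[j]}$. For each $j$, the $\kappa+1$ leading monomials therefore involve disjoint sets of variables. A homogeneous ideal and its ideal of leading terms define varieties of the same dimension \cite[Chapter 9]{CLO}, and the claim follows.

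Now assume that $\#E<\dim\Md-\kappa$. Then there is a subspace $L\subset\Md$ of dimension $\kappa+1$ such that $h_X|_E=0$ for all $X\in L$. By the claim, $L$ is a limit of $(\kappa+1)$-dimensional subspaces $L_n$ with $L_n\cap\Sigma=\{0\}$.

Let $\mu_k(X)$ be the middle one of the $m$ ordered eigenvalues of $G_k(X)$. The map $(\mu_1,\dots,\mu_\kappa)$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some unit vector $X_n\in L_n$. By interlacing, each block $X_n^{[j]}$, $m+1\le j\le d$, has at most $r$ eigenvalues of either sign. It is nonsingular, since $X_n\notin\Sigma$. Hence its signature is $(r,r)$, and Lemma~\ref{Lem:glue} gives $X_n=\Gamma(f_n)-\Gamma(g_n)$ with $f_n,g_n\in\Wd$.

A subsequence of $X_n$ converges to a unit vector $X\in L$. Passing to the limit in (\ref{eq:stable}) gives $\sup_\bbR|h_X|\le C\sup_E|h_X|=0$. This contradicts Lemma~\ref{Lem:inj}.
\end{proof}

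For $m=3$ the bound is $4d-6-(\lfloor d/2\rfloor-1)=\lceil7d/2\rceil-5$, as stated in Theorem~\ref{thm:main}. Only the points of $E$ in $(t_0,t_{d+m})$ play a role. Translating the indices and letting $d\to\infty$, we get $D^-(E)\ge m+1/2$ for every locally stable $E$. This proves the lower bounds in Theorems~\ref{thm:line} and \ref{thm:vector}.

The proof uses only that each sample is a linear functional of $\Gamma(f)$. So the same bounds hold if samples of $|f'|^2$ are also allowed.

\begin{Remark}\label{rem:free}\upshape
Let $m=3$. The kernel $(x-y)^2(x+y)$ has signature $(2,2)$ and vanishes for $x=y$. Let $Y$ be the band part of its coefficient matrix in the basis $B_a(x)B_b(y)$. Then $h_Y=0$, and all blocks of $Y$ have signature $(2,2)$. Given any band matrix $X$, apply Lemma~\ref{Lem:glue} to $X+\tau Y$ with $\tau$ large. We find that $h_X=|f|^2-|g|^2$ on $[t_0,t_k]$ for some $f$ and $g$. Hence a sequence in $[t_0,t_k]$ which determines the modulus of every cubic spline on that interval is already a linear sampling sequence in the sense of \cite{Sun2}. Causality excludes the matrix $Y$.
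\end{Remark}

\section{Phaseless Sampling in Complex Cubic Spline Spaces}

Throughout this section $m=3$. We call $X_{j-3,j}$ the \emph{corner} of the block $X^{[j]}$. It belongs to no other block. Write
\[
 C_k=C_k(X)=(X_{ab})_{a,b\in\{2k-1,2k\}}.
\]
Thus $C_{k-1}$ and $C_k$ are the two diagonal $2\times2$ submatrices of $X^{[2k]}$, while $C_k$ is the central submatrix of $X^{[2k+1]}$. Matrices carry the operator norm.

We shall put six points in each even interval and one point in each odd interval. The six points leave one free parameter, which changes $C_k$ by a definite matrix. The seventh point forces the corner of $X^{[2k+1]}$ to be large. A block with a definite centre and a large corner is not admissible.

\subsection{Choice of the Sampling Points}

\begin{Lemma}\label{Lem:basis}
On $I_j$, the seven products $B_aB_{j-1}$, $j-3\le a\le j-1$, and $B_aB_j$, $j-3\le a\le j$, form a basis for $\Pi_6$.
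\end{Lemma}

\begin{proof}
Suppose that $B_{j-1}u+B_jv=0$ on $I_j$, where $u$ lies in the span of $B_{j-3},B_{j-2},B_{j-1}$ and $v\in\Pi_3$. On $I_j$, $B_j$ is a multiple of $(x-t_{j-1})^3$, whereas $B_{j-1}(t_{j-1})\ne0$. So $u$ is a multiple of $B_j$. Hence $u=0$, and then $v=0$.
\end{proof}

By this lemma, $X^{[2k]}$ is a linear function of $C_{k-1}$ and of the polynomial $h_X|_{I_{2k}}$. In particular there are linear maps $T_k$ and $L_k$, depending only on the knots, such that
\begin{equation}\label{eq:TL}
 C_k=T_kC_{k-1}+L_k\big(h_X|_{I_{2k}}\big).
\end{equation}

\begin{Lemma}\label{Lem:six}
For each $k$ there is $p_k\in\Pi_6$ with six distinct zeros in $I_{2k}$ such that $p_k(t_{2k})=1$ and $P_k:=L_k(p_k)$ is positive definite.
\end{Lemma}

\begin{proof}
We may take $k=1$. Put $U=\alpha(x-t_0)$ and $V=x-t_1$, where $\alpha>0$ is chosen so that $U(t_2)/V(t_2)=2/5$. On $(t_1,\infty)$ the quotient $U/V$ decreases from $+\infty$ to $\alpha$. Hence $U-V$ vanishes at a point of $I_2$, and $U(t_3)/V(t_3)=2\theta/5$ with $0<\theta<1$. It is enough to show that $L_1((U-V)^6)$ is positive definite. We can then split the sixfold zero into six nearby ones and normalize by a positive factor.

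We have $(U-V)^6=U^3w_0+V^3w_1$, where
\[
 w_0=U^3-6U^2V+15UV^2-10V^3,\qquad
 w_1=V^3-6UV^2+15U^2V-10U^3.
\]
Let $\lambda_{-1},\dots,\lambda_2$ be the functionals on $\Pi_3$ dual to the basis $B_{-1},\dots,B_2$ on $I_2$. Consider the quadratic form
\[
 Q(\lambda)=\lambda(U^3)\lambda(w_0)+\lambda(V^3)\lambda(w_1)
\]
on the dual of $\Pi_3$, and let $X^{[2]}$ be its matrix in the basis $\lambda_{-1},\dots,\lambda_2$. Taking for $\lambda$ a point evaluation, we see that $h_X=(U-V)^6$ on $I_2$. On this interval, $B_1$ and $B_2$ span the same space as $U^3$ and $V^3$. So $\lambda_{-1}$ and $\lambda_0$ annihilate $U^3$ and $V^3$, and $C_0=0$. By (\ref{eq:TL}), $L_1((U-V)^6)$ is the matrix of $Q$ on the span of $\lambda_1$ and $\lambda_2$.

This span is the annihilator of $B_{-1}$ and $B_0$, that is, of $(x-t_2)^3$ and $(x-t_3)^3$. It therefore consists of the functionals given by
\[
 \lambda\big((uU+vV)^3\big)=\Big(\frac25u+v\Big)\Big(\frac{2\theta}5u+v\Big)(\xi u+\zeta v),
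 \qquad(\xi,\zeta)\in\bbR^2.
\]
With $\sigma=2(1+\theta)/5$ and $\rho=4\theta/25$, this says that
\[
 \lambda(U^3)=\rho\xi,\quad3\lambda(U^2V)=\sigma\xi+\rho\zeta,\quad
 3\lambda(UV^2)=\xi+\sigma\zeta,\quad\lambda(V^3)=\zeta.
\]
Substitution gives
\begin{align*}
 Q(\lambda)&=\rho(5-2\sigma+\rho)\xi^2+(5\rho\sigma-2\rho^2-20\rho+5\sigma-2)\xi\zeta+(1-2\sigma+5\rho)\zeta^2\\
 &=\frac1{625}\Big(4\theta(105-16\theta)\xi^2-2\theta(275-84\theta)\xi\zeta+125\zeta^2\Big).
\end{align*}
The function $\theta(275-84\theta)^2$ increases on $[0,1]$. Hence
\[
 \theta(275-84\theta)^2\le191^2<500\cdot89\le500(105-16\theta).
\]
So the discriminant is negative, and the form is positive definite.
\end{proof}

The next lemma is needed only to save one point when $d$ is even.

\begin{Lemma}\label{Lem:five}
Let $t_j=j$. There are five points in $I_2$ with the following property. If $X_{ab}=0$ whenever $a<0$, and $h_X$ vanishes at these points, then $X^{[2]}$ is $-h_X(t_2)$ times a fixed matrix, and $C_1=-h_X(t_2)P_1$ with $P_1$ positive definite.
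\end{Lemma}

\begin{proof}
On $I_2$, $h_X$ is a quadratic form in $B_0,B_1,B_2$. With $y=x-2$ we have there
\[
 6B_0=1-3y+3y^2+3y^3,\quad6B_1=4-6y^2-3y^3,\quad6B_2=(1+y)^3.
\]
Put
\begin{align*}
 u_0&=B_0+B_1+B_2=1+y^3/6,\\
 u_1&=B_2-B_0=y-y^3/3,\\
 u_2&=(2B_0-B_1+2B_2)/3=y^2+11y^3/18.
\end{align*}
The products $u_0^2,u_0u_1,u_1^2,u_1u_2,u_2^2$ vanish at $y=0$ to the orders $0,\dots,4$. So the quadratic forms which vanish there to order five form a line. It is spanned by
\[
 F=u_1^2-u_0u_2+\frac{11}{18}u_1u_2+\frac{95}{324}u_2^2=-\frac{35}{2916}y^5+O(y^6).
\]
The submatrix $C_1$ of this form is obtained by setting the variable $B_0$ equal to zero. Then $u_0=3u_1-3u_2$, and the form becomes
\[
 u_1^2-\frac{43}{18}u_1u_2+\frac{1067}{324}u_2^2,
\]
which is positive definite.

Take five distinct numbers $y_i<0$ close to $0$. Divided differences at these points tend to Taylor coefficients at $0$. Hence the forms which vanish at all $y_i$ make up a line, spanned by a form $\widetilde F$ close to $F$. Its submatrix $C_1$ is still positive definite. As a polynomial, $\widetilde F=l(y)\prod_i(y-y_i)$ with $l(0)$ close to $-35/2916$. So $\widetilde F$ is negative at $y=0$, and the lemma follows.
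\end{proof}

We turn to the odd intervals.

\begin{Lemma}\label{Lem:corner}
Fix $k$ and $\delta,M>0$. Every $z\in I_{2k+1}$ close enough to $t_{2k}$ has the following property. Suppose that $|h_X(t_{2k})|=1$, $h_X(z)=0$ and $C_k\preceq-\delta I$. Suppose also that all entries of $X^{[2k+1]}$ other than the corner are bounded by $M$. Then $X^{[2k+1]}$ has three negative eigenvalues.
\end{Lemma}

\begin{proof}
Let $\tau$ be the corner. On $I_{2k+1}$ we have $h_X=u+2\tau B_{2k-2}B_{2k+1}$. Here $|u(t_{2k})|=1$, and $u'$ is bounded in terms of $M$ and the knots. For $z$ close to $t_{2k}$ we get $|u(z)|\ge1/2$, and hence
\[
 |\tau|\ge\frac1{4B_{2k-2}(z)B_{2k+1}(z)}.
\]
The right side tends to infinity as $z\to t_{2k}$. The Schur complement of $C_k$ in $X^{[2k+1]}$ differs from $\left(\begin{smallmatrix}0&\tau\\ \tau&0\end{smallmatrix}\right)$ by a matrix bounded in terms of $\delta$ and $M$. For large $|\tau|$ it has one eigenvalue of each sign. The other two negative eigenvalues come from $C_k$.
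\end{proof}

The free parameters of different intervals interact through (\ref{eq:TL}). We separate them with rapidly increasing weights. Let $\calK$ be either $\bbZ$ or a finite interval of integers. Let $\calN$ be a linear space of causal band matrices, and let $s_k=\pm h_X(t_{2k})$, with a fixed sign for each $k\in\calK$. Assume that the following hold for $X\in\calN$ and $k\in\calK$, where any $C_l$ or $s_l$ with $l\notin\calK$ is to be omitted.
\begin{enumerate}
\item[(A1)] $C_k=T_kC_{k-1}+s_kP_k$, with fixed positive definite matrices $P_k$.
\item[(A2)] The entries of $X^{[2k+1]}$ other than the corner are fixed linear functions of $C_{k-1}$, $s_k$ and $s_{k+1}$.
\end{enumerate}

\begin{Lemma}\label{Lem:weights}
Let $0<\eta<1$. There are nondecreasing weights $\omega_k>0$ and points $z_k\in I_{2k+1}$, $k\in\calK$, with the following property. Suppose that $X\in\calN$, that $h_X(z_k)=0$ for all $k\in\calK$, that no block of $X$ has three or more negative eigenvalues, and that
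\[
 0<S:=\sup_{k\in\calK}|s_k|/\omega_k<\infty.
\]
Then $s_k/\omega_k>-\eta S$ for every $k\in\calK$.
\end{Lemma}

\begin{proof}
Let $2\delta_k$ be the least eigenvalue of $P_k$. Fix one weight, and define the others by
\[
 \frac{\omega_k}{\omega_{k-1}}=\max\Big\{1,\frac{2\|T_k\|\,\|P_{k-1}\|}{\eta\delta_k}\Big\}.
\]
For $X\in\calN$ with $S<\infty$ we claim that
\begin{equation}\label{eq:ind}
 \|C_k-s_kP_k\|\le\eta\delta_k\omega_kS,\qquad\|C_k\|\le2\|P_k\|\omega_kS,\qquad k\in\calK.
\end{equation}
The first inequality implies the second. By (A1) and the choice of the weights, the second for $k-1$ implies the first for $k$. The induction starts at the least element of $\calK$, or, if $\calK=\bbZ$, at any sufficiently negative $k$. This proves (\ref{eq:ind}).

Suppose that $S>0$ and $s_k\le-\eta S\omega_k$. Multiply $X$ by a positive number so that $s_k=-1$. Then $S\le1/(\eta\omega_k)$, and we obtain
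\[
 C_k\preceq-\delta_kI,\qquad
 \|C_{k-1}\|\le\frac{2\|P_{k-1}\|\omega_{k-1}}{\eta\omega_k},\qquad
 |s_{k+1}|\le\frac{\omega_{k+1}}{\eta\omega_k}.
\]
By (A2), the entries of $X^{[2k+1]}$ other than the corner are bounded by a number $M_k$. This number depends neither on $X$ nor on the points $z_l$. Choose $z_k$ by Lemma~\ref{Lem:corner} for $\delta_k$ and $M_k$. If $h_X(z_k)=0$, then $X^{[2k+1]}$ has three negative eigenvalues, contrary to the hypothesis.
\end{proof}

\subsection{Sequences of Critical Density}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
It remains to prove the second part. Put the six zeros of $p_k$ in each $I_{2k}$. Let $\calN$ be the space of causal band matrices for which $h_X$ vanishes at all these points. For $X\in\calN$ we have $h_X=s_kp_k$ on $I_{2k}$, where $s_k=h_X(t_{2k})$. So (A1) follows from (\ref{eq:TL}) and Lemma~\ref{Lem:six}. Every entry of $X^{[2k+1]}$ other than the corner lies in $X^{[2k]}$ or $X^{[2k+2]}$, which gives (A2). Apply Lemma~\ref{Lem:weights} with $\calK=\bbZ$ and $\eta=1/2$. Let $E$ consist of the zeros of the $p_k$ and the points $z_k$.

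Let $X$ be causal and admissible, with $h_X$ bounded and $h_X|_E=0$. Then $S<\infty$, since the weights are nondecreasing. If $S>0$, we apply the lemma to $X$ and $-X$ and get $|s_k|/\omega_k<S/2$ for all $k$, which is absurd. So all $s_k$ vanish. By induction all even blocks vanish. Only the corners of the odd blocks remain, and these vanish because $h_X(z_k)=0$. Hence $X=0$.

Taking $X=\Gamma(f)-\Gamma(g)$ gives the uniqueness, and Lemma~\ref{Lem:compact} gives the local stability. For integer knots, choose the $p_k$ to be translates of each other. Then $T_k$, $P_k$, $\omega_k/\omega_{k-1}$ and $M_k$ do not depend on $k$, and the $z_k$ can be taken to be translates as well.
\end{proof}

In the finite case we prove a stronger statement, which also yields the reconstruction.

\begin{Proposition}\label{prop:finite}
Let $d\ge4$. There are a sequence $E$ of $\lfloor7d/2\rfloor-4$ points and a functional $\Psi(X)=\sum_j\psi_jh_X(t_j)$ with the following property. If $X\in\Md\setminus\{0\}$, $h_X|_E=0$, and every block of $X$ has at most two negative eigenvalues, then $\Psi(X)>0$. For equally spaced knots, $\lceil7d/2\rceil-5$ points are enough.
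\end{Proposition}

\begin{proof}
We first choose the points in the even intervals. We use that $n$ linearly independent functions on an interval admit unique interpolation at some $n$ of its points. There are three cases.

(i) $d=2q+1$. Let $\calK=\{2,\dots,q\}$. On $I_2$, $h_X$ is a combination of $B_1^2,B_1B_2,B_2^2$, which are independent by Lemma~\ref{Lem:basis}. Choose three points of $I_2$ at which the vanishing of $h_X$ forces $C_1=0$. For $k\in\calK$, take the six zeros of $p_k$. Finally, $B_{d-2}B_d,B_{d-1}B_d,B_d^2$ are independent on $I_{2q+2}$. Choose three points of this interval at which the vanishing of $h_X$ makes $X^{[2q+2]}$ a linear function of $C_q$.

(ii) $d=2q+2$, with arbitrary knots. Proceed as in (i), but take seven points in $I_{2q+2}$. Then $h_X$ vanishes on this interval, and $X^{[2q+2]}$ is again a linear function of $C_q$.

(iii) $d=2q+2$, with equally spaced knots. We may assume that $t_j=j$ and that the coefficients are indexed by $0,\dots,2q+1$. Let $\calK=\{1,\dots,q\}$. In $I_2$ take the five points of Lemma~\ref{Lem:five}, and use the matrix $P_1$ of that lemma. In $I_4,\dots,I_{2q+2}$ choose the points as in (i), with $2q+1$ as the last index.

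Let $\calN$ be the space of those $X\in\Md$ for which $h_X$ vanishes at the chosen points. Put $s_k=h_X(t_{2k})$, except that $s_1=-h_X(t_2)$ in case (iii). Then (A1) and (A2) hold. Apply Lemma~\ref{Lem:weights} with $\eta=1/d$, and add the points $z_k$, $k\in\calK$. In the three cases the resulting sequence $E$ has
\[
 7q-1=\frac{7d-9}2,\qquad7q+3=\frac{7d}2-4,\qquad7q+2=\frac{7d}2-5
\]
points, as required. Define $\Psi(X)=\sum_{k\in\calK}s_k/\omega_k$.

Let $X$ be as in the statement. If all $s_k$ were zero, then all even blocks of $X$ would vanish. The remaining entries are the corners of $X^{[2k+1]}$, $k\in\calK$, and these would vanish because $h_X(z_k)=0$. Since $X\ne0$, we get $S>0$. (If $\calK$ is empty, there is no such $X$.) By Lemma~\ref{Lem:weights}, every term of $\Psi(X)$ exceeds $-S/d$. So one term equals $S$. There are fewer than $d$ terms, and therefore $\Psi(X)>0$.
\end{proof}

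\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. Let $E$ be given by Proposition~\ref{prop:finite}. If $X\in\Md$ were admissible and nonzero with $h_X|_E=0$, then $\Psi(X)$ and $\Psi(-X)$ would both be positive. So Lemma~\ref{Lem:compact} shows that $E$ is stable. The two bounds coincide for odd $d$.
\end{proof}

\subsection{Reconstruction by Semidefinite Programming}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Take $E$ and $\Psi$ from Proposition~\ref{prop:finite}. The matrices in $\Md$ whose blocks have at most two negative eigenvalues form a closed cone. By the proposition and compactness, there is $C_0$ such that on this cone
\begin{equation}\label{eq:cone}
 \|X\|\le C_0\Big(\max_E|h_X|+\max\{\Psi(X),0\}\Big).
\end{equation}

The matrix $Z_f=(\operatorname{Re}c_a\overline{c_b})$ of $f=\sum c_aB_a$ is feasible for (\ref{eq:sdp}). Let $Z$ be any feasible matrix whose objective value is at most that of $Z_f$. Let $X$ be the band part of $Z-Z_f$. Since $Z\succeq0$ and $Z_f$ has rank at most two, $X$ lies in the cone. Moreover, $h_X=h_Z-|f|^2$, $\max_E|h_X|\le2\varepsilon$ and $\Psi(X)\le0$. By (\ref{eq:cone}), $\|X\|\le2C_0\varepsilon$, which gives the error bound.

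In particular, the diagonals of these matrices $Z$ are bounded. As they are positive semidefinite, they form a compact set. Hence a minimizer exists.
\end{proof}

\section{Phaseless Sampling of Vector-Valued Splines of Odd Degree}

In this section $t_j=j$ and $m=2r-1\ge3$. We construct the periodic sequence of Theorem~\ref{thm:vector}.

Let $\calT_n$ be the space of real $C^{m-1}$ functions which are supported in $[0,n]$ and belong to $\Pi_{2m}$ on each $I_j$. Its dimension is the odd number $\nu_n=(m+1)n-m$. Call $h\in\calT_n$ \emph{oscillating} if there are points $x_1<\dots<x_{\nu_n}$ with $(-1)^{i-1}h(x_i)>0$. Such functions exist by interpolation, and they form an open set.

We use three standard facts from \cite[Chapter 4]{Sch}. First, $\calT_n$ has a basis of B-splines $N_i$, $1\le i\le\nu_n$, where $N_i$ is positive on $(a_i,b_i)$ and zero elsewhere, and the integers $a_i$ and $b_i$ are nondecreasing in $i$. Second, a combination of $q$ consecutive $N_i$ cannot alternate strictly in sign at $q+1$ points. Third, by the Schoenberg--Whitney theorem, $[N_i(z_l)]_{i,l\le q}$ is invertible if $z_1<\dots<z_q$ and $z_i\in(a_i,b_i)$ for all $i$.

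\begin{Lemma}\label{Lem:osc}
Let $n\ge2$, and let $h\in\calT_n$ be oscillating and nonzero at $1,\dots,n-1$. Then $h$ has $\nu_n-1$ zeros in $(0,n)$ such that every element of $\calT_n$ vanishing at them is a multiple of $h$.
\end{Lemma}

\begin{proof}
Write $\nu=\nu_n$. The function $h$ has finitely many zeros in $(0,n)$. For $i<\nu$, choose a zero $z_i\in(x_i,x_{i+1})$ at which $h$ passes from the sign of $h(x_i)$ to the opposite sign.

If $z_i\le a_i$, then on $(0,z_i)$ the function $h$ is a combination of $N_1,\dots,N_{i-1}$ which alternates at $x_1,\dots,x_i$. This is impossible. If $z_i\ge b_i$, then $z_i>b_i$, since $z_i$ is not a knot. On $(b_i,n)$, $h$ is a combination of $N_{i+1},\dots,N_\nu$. It alternates at a point just left of $z_i$ and at $x_{i+1},\dots,x_\nu$, which is again impossible. So $z_i\in(a_i,b_i)$ for all $i$, and the evaluations at the $z_i$ are linearly independent on $\calT_n$.
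\end{proof}

Next we compute the blocks of a causal band matrix from $h_X$. Put $\ell_i(x)=(x-i)^m$ and $(u\odot v)(x,y)=\frac12(u(x)v(y)+v(x)u(y))$. Let $h\in\calT_n$ have the polynomial piece $h_j$ on $I_j$. Then $h_{i+1}-h_i=\ell_iw_i$ with $w_i\in\Pi_m$. Define the symmetric kernels
\[
 K_j(h)=\sum_{i<j}\ell_i\odot w_i.
\]
We identify kernels with their matrices, and polynomials with their coefficient vectors, in the monomial basis. If $K$ is invertible, we write $K^{-1}(u,v)=u^tK^{-1}v$.

\begin{Lemma}\label{Lem:kernel}
Let $X$ be a causal band matrix with $h_X=h$ on $(-\infty,n]$, where $h\in\calT_n$. Then $X^{[j]}$ is congruent to $K_j(h)$ for $j\le n$.
\end{Lemma}

\begin{proof}
Let $K_j'$ be the polynomial which equals $\sum X_{ab}B_a(x)B_b(y)$ on $I_j\times I_j$. Its matrix is congruent to $X^{[j]}$, and $K_j'=0$ for sufficiently negative $j$. Across the knot $i$, each $B_a$ changes by a multiple of $\ell_i$. Hence $K_{i+1}'-K_i'=\ell_i\odot w$ for some $w\in\Pi_m$. Setting $y=x$ gives $w=w_i$ for $i<n$. So $K_j'=K_j(h)$.
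\end{proof}

\begin{Lemma}\label{Lem:sign}
For some $n$ there is an oscillating $h\in\calT_n$, nonzero at $1,\dots,n-1$, such that $\det K_{n-1}(h)\,\det K_n(h)<0$.
\end{Lemma}

\begin{proof}
For $H\in\calT_m$ put $K(H)=K_{m+1}(H)$. Every symmetric kernel of degree at most $m$ in each variable which vanishes for $x=y$ has this form. Indeed, $\ell_0,\dots,\ell_m$ is a basis for $\Pi_m$, so the kernel equals $\sum_{i=0}^m\ell_i\odot w_i$, and we may take $H(x)=\sum_{i=0}^m(x-i)_+^mw_i(x)$.

Since $m\ge3$, there are such kernels of the forms
\[
 \sum_{i=0}^m\gamma_ix^iy^{m-i}\qquad\text{and}\qquad\sum_{i=1}^m\gamma_i'x^iy^{m+1-i}
\]
with all coefficients nonzero. The first is invertible. The second is invertible after the row and column of the constant monomial are deleted. So two polynomials in $H$, the determinant of $K(H)$ and this cofactor, are not identically zero. Hence there is an oscillating $H\in\calT_m$ for which $K=K(H)$ is invertible and $K^{-1}(1,1)\ne0$, where $1$ is the constant polynomial.

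The function $H(m-x)$ is also oscillating, because $\nu_m$ is odd. Its kernel is $-K(m-x,m-y)$, and the substitution fixes the constant polynomial. So we may assume that $K^{-1}(1,1)>0$. Since $\ell_n/(-n)^m\to1$, we can fix $n\ge m+2$ such that
\[
 \alpha=K^{-1}(\ell_{n-1},\ell_{n-1}),\quad
 \beta=K^{-1}(\ell_{n-1},\ell_n),\quad
 \gamma=K^{-1}(\ell_n,\ell_n)
\]
are all positive. Let $J=-(2/\beta)\ell_{n-1}\ell_n$ on $I_n$ and $J=0$ elsewhere. Then $J\in\calT_n$, and $J>0$ on $I_n$ because $m$ is odd. We have
\[
 K_{n-1}(H+J)=K,\qquad K_n(H+J)=K-\frac2\beta\,\ell_{n-1}\odot\ell_n.
\]
The determinant formula for a perturbation of rank two gives
\begin{equation}\label{eq:det}
 \det K_n(H+J)=-\frac{\alpha\gamma}{\beta^2}\det K.
\end{equation}

The function $H+J$ vanishes on $[m,n-1]$. Every $C^{m-1}$ piecewise polynomial of degree at most $2m$ on this interval extends to an element of $\calT_n$, by Hermite interpolation on the two adjacent intervals. These piecewise polynomials form a space of odd dimension $\mu=(m+1)(n-1-m)+m$. So some $G\in\calT_n$ takes the values $-1,1,\dots,-1$ at $\mu$ increasing points of $(m,n-1)$. Since $\nu_m+\mu+1=\nu_n$, the function $h=H+J+\varepsilon G$ is oscillating for small $\varepsilon>0$. By (\ref{eq:det}) it satisfies the determinant inequality. Both conditions are open, so a further perturbation makes $h$ nonzero at $1,\dots,n-1$.
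\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
The lower bound was proved in Section 2. Take $n$ and $h$ from Lemma~\ref{Lem:sign}. Let $E_0$ consist of the $\nu_n-1$ zeros given by Lemma~\ref{Lem:osc} and of $2m+1$ points of $I_{n+1}$. Put $E=E_0+(n+1)\bbZ$. Its density is
\[
 \frac{\nu_n+2m}{n+1}=m+1-\frac1{n+1}<2r.
\]

Let $X\ne0$ be a causal band matrix with $h_X|_E=0$. Then $h_X$ vanishes on $I_{n+1}+(n+1)\bbZ$. Between two consecutive such intervals it is a multiple of a translate of $h$. By Lemma~\ref{Lem:inj}, not all the multiples are zero, and by causality there is a first nonzero one. After a translation and a scaling, $h_X=h$ on $(-\infty,n]$. By Lemma~\ref{Lem:kernel}, the blocks $X^{[n-1]}$ and $X^{[n]}$ are nonsingular with determinants of opposite signs. They cannot both have signature $(r,r)$, so $X$ is not admissible.

It follows that $\Gamma(f)=\Gamma(g)$ whenever $f$ and $g$ are causal and $|f|=|g|$ on $E$. By Lemma~\ref{Lem:compact}, $E$ is locally stable.
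\end{proof}

\end{document}
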